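# Maximizing visibility in simple polygons: a short convergence proof for the gradient algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ganguli, Cortés and Bullo steer an observer in a simple polygon along the normalized gradient of the area that it sees. Their main theorem states that, along every Filippov solution in the polygon, this area is continuous and nondecreasing and the observer approaches the set of critical points. This note gives a short elementary proof. First, we write the hidden area as a sum with one term per reflex vertex, each term a function of a single angle. Second, we show that a solution can pass through a reflex vertex only inside a sector where the corresponding term vanishes. Finally, we obtain monotonicity from a tangency argument and convergence from the factorization of one polynomial. No generalized gradients, invariance principle or stratification theory are used. The proof also shows that every solution converges to a single critical point.**

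## I. INTRODUCTION

Suppose that a point observer in a simple polygon $Q$ always heads in the direction in which its visible area grows fastest, and is pushed back when it meets a wall. Can it ever lose area, and does it settle anywhere? The question is delicate for three reasons. The visible area has creases, along which the observer may slide. It is discontinuous at the reflex vertices. And since the gradient is normalized, a small gradient does not imply a small velocity.

Ganguli, Cortés and Bullo introduced this system in [1]. Their main result, [1, Theorem 4.5], concerns any Filippov solution $\gamma:[0,\infty)\to Q$. It states that the visible area is continuous and nondecreasing along $\gamma$, and that $\gamma$ approaches the set of critical points of the differential inclusion. Their route proves a Lipschitz estimate, computes the generalized gradient, and extends the area function beyond $Q$. It then shows that solutions spend almost no time at points where Clarke regularity fails, unless they reach a critical point, and applies a new LaSalle principle for discontinuous Lyapunov functions. The last proofs are deferred in [1], and a journal version appeared as [2]. Our numbering and comparisons refer to [1]; we have not consulted the text of [2].

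Two further lines of work are relevant. The first concerns the visible area itself. Its description by rational functions on the cells of a line arrangement is used in guard placement [3], [4]. Rambau [5] proves piecewise rationality and local Lipschitz continuity for a related model in all dimensions. Banzal, Cortés and Martínez [6] treat polygons with holes and a randomized discrete-time algorithm. They also use the sectors cut out by the two edge lines at a reflex vertex. Our area formula comes from the classical shortest path map [7], [8].

The second line concerns gradient flows of functions that are not Clarke regular. Davis, Drusvyatskiy, Kakade and Lee [9] obtain a chain rule from the fact that a curve is almost always tangent to the stratum containing it. We borrow this idea, which here is needed only for straight lines and one algebraic curve. Josz [10] uses stratifications to study normalized gradient descent for locally Lipschitz semialgebraic functions. Results for locally Lipschitz functions do not cover the reflex vertices, and we invoke none of them. The device of trapping a trajectory by bounding its remaining length is due to Łojasiewicz [11].

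Our contribution is a direct proof of [1, Theorem 4.5] for every simple polygon and every Filippov solution in it, with no general position assumption. The conclusion is slightly stronger: the area is locally Lipschitz in time, and the solution has a limit. The Lipschitz theorem [1, Theorem 2.3] follows on the way. No result of [1] or [2] is used. Beyond basic real analysis, we rely on two classical facts: taut paths in a simple polygon are unique, and coprime polynomials in two variables have finitely many common zeros.

Section II derives the area formula. Section III records three immediate properties of Filippov solutions. Section IV defines the vector field and proves the theorem.

## II. THE AREA HIDDEN FROM AN OBSERVER

Let $Q$ be a closed simple polygon. Let $R$ be the set of its *reflex vertices*, that is, the vertices $v$ whose interior angle $\omega_v$ lies in $(\pi,2\pi)$. For $p\in Q$, let $S(p)=\{q\in Q \mid [p,q]\subset Q\}$. We write $A$ for area and $f=A\circ S$ for the visible area.

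Draw every line that passes through two vertices of $Q$, and call these the *vertex lines*. They cut $Q$ into finitely many open convex *cells*, whose closures cover $Q$. Every edge lies on a vertex line, and every vertex lies on at least two.

A polygonal path in $Q$ is *taut* if it bends only at reflex vertices and, at each bend, its two segments form an angle greater than $\pi$, measured inside $Q$. We use the following classical fact [7], [12].

> Any two points of a simple polygon are joined by exactly one taut path, and this path is the shortest path between them in the polygon.

Fix $v\in R$, and parametrize the directions from $v$ into $Q$ by angles in $[0,\omega_v]$. Let $\rho_v(\varphi)$ be the length of the longest segment in $Q$ that leaves $v$ in direction $\varphi$. This function is bounded above and bounded away from zero. For $p\in Q\setminus\{v\}$, let $\theta_v(p)\in[0,\omega_v]$ be the initial direction of the taut path from $v$ to $p$. Define $H_v(v)=0$ and

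$$
H_v(p)=\frac12\int_{\{\varphi\in[0,\omega_v]\;:\;|\varphi-\theta_v(p)|>\pi\}}\rho_v(\varphi)^2\,d\varphi ,\qquad p\ne v. \tag{1}
$$

*Lemma 2.1:* For every $p\in Q$,

$$
f(p)=A(Q)-\sum_{v\in R}H_v(p). \tag{2}
$$

*Proof:* A point $q$ is hidden from $p$ exactly when the taut path from $p$ to $q$ bends. Sort the hidden points by the last bend. This bend is at $v$ if and only if

$$
p\ne v,\qquad q\in S(v)\setminus\{v\},\qquad |\theta_v(q)-\theta_v(p)|>\pi .
$$

These conditions are necessary by the definition of a taut path. They are sufficient because the taut path from $p$ to $v$, followed by $[v,q]$, is then taut. In polar coordinates about $v$, the set of such $q$ has area $H_v(p)$. ∎

*Lemma 2.2:* For every $v\in R$:

(i) for each cell $P$, the restriction of $H_v$ to $\overline P\setminus\{v\}$ is a rational function whose denominator has no zero on that set;

(ii) $H_v$ is Lipschitz on every compact convex subset of $Q\setminus\{v\}$.

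*Proof:* We first check that $\theta_v$, and hence $H_v$, is continuous on $Q\setminus\{v\}$. Let $p_k\to p\neq v$. There are finitely many possible lists of bends, so we may assume that the taut paths from $v$ to $p_k$ share one list. Their limit is again taut, because the last bend persists, straightens, or becomes the endpoint. Thus $\theta_v(p_k)\to\theta_v(p)$.

A point $p\in P$ is hidden from $v$ exactly when $\theta_v(p)$ is one of the finitely many directions from $v$ to other vertices. So the closed subset $S(v)\cap P$ of $P$ is also open, and it is either empty or all of $P$. If it is empty, then $\theta_v$ is continuous with finitely many values on $P$, and $H_v$ is constant there.

Suppose that $P\subset S(v)$. For $p\in P$, the ray from $v$ pointing away from $p$ meets no other vertex. Hence one of two cases holds throughout $P$. Either this ray starts outside $Q$, and $H_v=0$; or it enters $Q$ and first hits one fixed edge, at a point $z(p)$. In the second case, write the line of that edge as $\{x \mid \langle b,x-v\rangle=1\}$ and fix $p_0\in P$. By (1), the change in $H_v$ is the signed area of the triangle swept by the ray:

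$$
H_v(p)=H_v(p_0)\pm\tfrac12\det\bigl(z(p_0)-v,\;z(p)-v\bigr),
\qquad z(p)-v=\frac{p-v}{\langle b,p-v\rangle},
$$

where the sign is fixed on $P$. Since $z(p)\in Q$, we have $|\langle b,p-v\rangle|\ge\|p-v\|/\operatorname{diam}Q$ on $P$, and hence on $\overline P$. Together with continuity, this proves (i).

For (ii), let $C\subset Q\setminus\{v\}$ be compact and convex. Each rational piece has bounded gradient on its set $C\cap\overline P$. Every segment in $C$ splits into finitely many segments, each lying in one of these sets. ∎

Consequently, on each set $\overline P\setminus R$, the function $f$ equals a rational function $f_P$ whose denominator has no zero there. Moreover, $f$ is locally Lipschitz on $Q\setminus R$, because each point of that set has a compact convex neighborhood in $Q$ that avoids $R$. This recovers [1, Theorem 2.3].

## III. ELEMENTARY FACTS ON FILIPPOV SOLUTIONS

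Let $X$ be a measurable vector field on an open subset of $\mathbb R^2$, with $\|X\|\le1$. Let $K_\delta(p)$ be the smallest closed convex set that contains $X(q)$ for almost every $q$ in the open ball $B(p,\delta)$, and put

$$
K[X](p)=\bigcap_{\delta>0}K_\delta(p).
$$

A *Filippov solution* [13] is a locally absolutely continuous curve $\gamma$ with $\dot\gamma(t)\in K[X](\gamma(t))$ for almost every $t$. Every solution is 1-Lipschitz. A point $p$ is a *critical point* of $K[X]$ if $0\in K[X](p)$.

*Lemma 3.1:* Let $p$ be in the domain of $X$, and let $\gamma$ be a Filippov solution on $[0,\infty)$.

(i) For any null set $N$, the set $K[X](p)$ lies in the convex hull of the limit values of $X(q)$ as $q\to p$, $q\notin N$.

(ii) If $h$ is a $C^1$ function, then $\langle\nabla h(\gamma(t)),\dot\gamma(t)\rangle=0$ for almost every $t$ at which $h(\gamma(t))=0$.

(iii) If $\gamma(t)\to p$ as $t\to\infty$, then $p$ is a critical point.

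*Proof:* (i) Any closed $\eta$-neighborhood of that convex hull contains $X(B(p,\delta)\setminus N)$ for small $\delta$. It therefore contains $K_\delta(p)$.

(ii) The function $h\circ\gamma$ has only countably many isolated zeros. At any other zero its derivative vanishes if it exists.

(iii) Fix $\delta$. For almost every large $t$ we have $\dot\gamma(t)\in K_\delta(p)$. By convexity, $\gamma(t+1)-\gamma(t)\in K_\delta(p)$ for all large $t$. This difference tends to $0$. ∎

## IV. MAXIMIZING THE VISIBLE AREA

### A. The gradient vector field

Write $\operatorname{vers}(y)=y/\|y\|$ for $y\ne0$, and $\operatorname{vers}(0)=0$. The vector field of [1] is defined on a small neighborhood of $Q$. Up to a null set, which does not affect $K[X_Q]$, it is

$$
X_Q(p)=\begin{cases}
\operatorname{vers}\nabla f_P(p), & p\text{ in a cell }P,\\[2pt]
\operatorname{vers}(\operatorname{prj}_Q(p)-p), & p\notin Q,
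\end{cases}
$$

where $\operatorname{prj}_Q(p)$ is the nearest point of $Q$, which is unique for almost every $p$. In particular, near a boundary point that is not a vertex, the field outside $Q$ is the inward unit normal of the edge.

*Remark 4.1:* As in [1], the theorem below is stated for solutions with values in $Q$. This covers every solution that starts in $Q$. Indeed, let $d(t)=\operatorname{dist}(\gamma(t),Q)$, and take a time at which $d>0$, both $d$ and $\gamma$ are differentiable, and the inclusion holds. For each point $y\in Q$ nearest to $\gamma(t)$, the function $s\mapsto\|\gamma(s)-y\|-d(s)$ has a minimum at $t$. Hence $\dot d=-\langle\operatorname{vers}(y-\gamma),\dot\gamma\rangle$. By Lemma 3.1(i), $\dot\gamma$ is a convex combination of these unit vectors, so $\dot d=-\|\dot\gamma\|^2\le0$.

### B. Solutions near a reflex vertex

The only term of (2) that is singular at $v$ is $H_v$. The next lemma shows that a solution passing through $v$ does not encounter this singularity.

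*Lemma 4.2:* Let $\gamma:[0,\infty)\to Q$ be a Filippov solution of $X_Q$, and let $t_0\ge0$. Then $\gamma$ maps a neighborhood of $t_0$ in $[0,\infty)$ into a set on which $f$ is Lipschitz.

*Proof:* By Section II, we may assume that $\gamma(t_0)=v\in R$. Write $\omega=\omega_v$. Choose $\delta$ so that the closed ball of radius $\delta$ about $v$ contains no other vertex and meets only the two edges at $v$. In this ball use polar coordinates $(r,\theta)$ about $v$, with $\theta=\theta_v$ on $Q$. Let $e_\theta$ be the unit vector in the direction of increasing $\theta$.

On the compact convex sector

$$
W=\{v\}\cup\{0<r\le\delta,\ \omega-\pi\le\theta\le\pi\}
$$

we have $H_v=0$. Thus $f$ is Lipschitz on $W$, by (2) and Lemma 2.2(ii). It suffices to show that, for $t$ near $t_0$, the solution avoids

$$
\Sigma=\{0<r<\delta,\ 0\le\theta<\omega-\pi\},
$$

since the remaining sector $\pi<\theta\le\omega$ is symmetric.

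At points of $\Sigma$ that lie in a cell, (1) and (2) give

$$
\nabla f=\frac{\rho_v(\theta+\pi)^2}{2r}\,e_\theta-\sum_{w\in R\setminus\{v\}}\nabla H_w .
$$

The sum is bounded by Lemma 2.2(i), and $\rho_v$ is bounded away from zero. After shrinking $\delta$, we therefore have $\langle X_Q,e_\theta\rangle\ge\frac12$ at these points. Just outside the edge $\theta=0$, the field equals the value of $e_\theta$ on that edge. Lemma 3.1(i) now gives

$$
\dot\theta\ge\frac1{2r}\qquad\text{for almost every }t\text{ with }\gamma(t)\in\Sigma. \tag{3}
$$

Let $J=\{t\ge0 \mid |t-t_0|<\delta\}$, so that $r<\delta$ on $J$. The set $U=\{t\in J \mid \gamma(t)\in\Sigma\}$ is open in $J$. Let $I$ be a component of $U$.

At an endpoint $\tau$ of $I$ we cannot have $\gamma(\tau)=v$. Otherwise $r\le|t-\tau|$, and integrating (3) would make $\theta$ unbounded on $I$.

The left endpoint $\alpha$ of $I$ must be $\inf J$. Otherwise $0<r<\delta$ at time $\alpha$, and also $\theta<\omega-\pi$ there, because $\theta$ increases on $I$. Then $\alpha\in U$, and $I$ would extend to the left of $\alpha$.

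So $U$ has at most one component, and $\gamma\ne v$ on its closure. Hence $t_0\notin\overline U$. ∎

### C. Monotonicity and convergence

*Theorem 4.3:* Let $Q$ be a simple polygon, and let $\gamma:[0,\infty)\to Q$ be any Filippov solution of $X_Q$. Then:

(i) $t\mapsto A\circ S(\gamma(t))$ is locally Lipschitz, hence continuous, and it is nondecreasing;

(ii) $\gamma(t)$ converges to a critical point of $K[X_Q]$ as $t\to\infty$. In particular, $\gamma$ approaches the set of critical points.

*Proof of (i):* By Lemma 4.2, $f\circ\gamma$ is locally Lipschitz, so it suffices to show that its derivative is nonnegative almost everywhere. For almost every $t$, with $p=\gamma(t)$, the derivatives $m=(f\circ\gamma)'(t)$ and $\xi=\dot\gamma(t)\in K[X_Q](p)$ exist. By Lemma 3.1(ii), we may also assume that $\xi$ is parallel to every vertex line through $p$.

Suppose that $m<0$. Then $\xi\ne0$ by Lemma 4.2. Hence $p$ lies on at most one vertex line, and so it is not a vertex. For every cell $P$ with $p\in\overline P$, it follows that $p+s\xi\in\overline P$ for small $|s|$. Since $f$ is Lipschitz near $p$ and $\gamma(t+s)=p+s\xi+o(s)$,

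$$
\langle\nabla f_P(p),\xi\rangle=m<0 .
$$

Thus $\langle X_Q,\xi\rangle<0$ at all points of cells near $p$. If $p$ lies on an edge, then $\xi$ is parallel to it, and $\langle X_Q,\xi\rangle=0$ at nearby points outside $Q$. Applying Lemma 3.1(i) to $\xi\in K[X_Q](p)$ gives $\langle\xi,\xi\rangle\le0$, a contradiction. ∎

*Proof of (ii):* By Lemma 3.1(iii), it suffices to show that $\gamma$ converges. By (i), $f(\gamma(t))$ has a finite limit $a$, and $f(\gamma(t))\le a$ for all $t$.

Take the affine equations of the vertex lines, together with the numerators of those functions $f_P-a$ that are not identically zero. Let $h$ be the product of their irreducible real factors, counting proportional factors only once. The set

$$
E=\{x\in\mathbb R^2 \mid h(x)=0,\ \nabla h(x)=0\}
$$

contains every vertex of $Q$. Each point of $E$ is a common zero of two of the factors, or of one factor and a partial derivative of it that is not the zero polynomial. Coprime polynomials in two variables have finitely many common zeros [14, §1.6], so $E$ is finite.

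The set of limit points of $\gamma$ as $t\to\infty$ is nonempty and connected. If it lies in $E$, it is a single point and we are done. So let $p\notin E$ be a limit point. Then $f(p)=a$, because $f$ is continuous at $p$.

If $h(p)\neq0$, then $p$ lies in a cell $P$, and $f_P\equiv a$ by the choice of $h$. Thus $X_Q=0$ on $P$, and $\gamma$ is constant once it is in $P$.

It remains to treat the case $h(p)=0$, $\nabla h(p)\ne0$. Exactly one factor of $h$ vanishes at $p$. Hence, for each cell $P$ with $p\in\overline P$, either $f_P\equiv a$ or, near $p$,

$$
f_P-a=u\,h^k
$$

with an integer $k\ge1$ and a smooth function $u$ without zeros. In the latter case,

$$
\nabla f_P=k\,u\,h^{k-1}g_P,\qquad\text{where}\quad g_P=\nabla h+\frac{h\,\nabla u}{k\,u}.
$$

Near $p$, therefore,

$$
X_Q=\operatorname{sgn}(f-a)\,\operatorname{sgn}(h)\,\operatorname{vers}g_P
\qquad\text{on }P\cap\{h\ne0\}. \tag{4}
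$$

Each $g_P$ is continuous and equals $\nabla h$ on $\{h=0\}$. Choose a small open ball $B$ about $p$ that contains no vertex, meets only cells whose closures contain $p$, and on which these formulas hold. After shrinking $B$, we have $\nabla h\ne0$ on $B$ and, for some $c>0$, $\langle\nabla h,\operatorname{vers}g_P\rangle\ge c$ on $B$ for each of the finitely many $g_P$. We claim that

$$
\frac{d}{dt}\,|h(\gamma(t))|\le-c\,\|\dot\gamma(t)\|
\qquad\text{for almost every }t\text{ with }\gamma(t)\in B. \tag{5}
$$

Suppose first that $h(\gamma(t))\ne0$. Then $\gamma(t)$ lies in a cell $P$ and $X_Q$ is continuous near it, so $\dot\gamma=X_Q(\gamma)$. If $f_P\equiv a$, both sides of (5) vanish. Otherwise $f(\gamma(t))<a$, and (4) gives $\dot\gamma=-\operatorname{sgn}(h)\operatorname{vers}g_P$, which implies (5).

Suppose next that $h(\gamma(t))=0$. Every limit value of $X_Q$ at $\gamma(t)$, taken off the null set $\{h=0\}$, is a multiple of $\nabla h(\gamma(t))$. For limits from a cell, this follows from (4) or from $X_Q=0$. For limits from outside $Q$, it holds because $h$ vanishes on every edge, so that $\nabla h$ is normal to the edge. By parts (i) and (ii) of Lemma 3.1, at almost every such time $\dot\gamma$ is both parallel and orthogonal to $\nabla h$. Thus $\dot\gamma=0$, and both sides of (5) vanish. This proves the claim.

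Integrating (5) gives $\|\gamma(t)-\gamma(s)\|\le|h(\gamma(s))|/c$ whenever $\gamma([s,t])\subset B$. Let $\eta>0$ be smaller than the radius of $B$. Since $p$ is a limit point and $h(p)=0$, there is a time $s$ with

$$
\|\gamma(s)-p\|+|h(\gamma(s))|/c<\eta .
$$

After time $s$, the solution cannot reach the boundary of $B$, and it stays within distance $\eta$ of $p$. Since $\eta$ can be taken arbitrarily small, $\gamma(t)\to p$. ∎

## V. CONCLUSIONS

Formula (2) supplies all the geometry needed to analyze the gradient algorithm in a simple polygon: piecewise rationality, Lipschitz continuity, and the exact singular term at each reflex vertex. Continuity of the area along solutions then follows from (3), monotonicity from tangency, and convergence from (5). The limit is a critical point, and we do not claim that it is a local maximum or that it is reached in finite time. Polygons with holes are not covered, since the proof of (2) uses the uniqueness of taut paths.
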